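# Two-State Hidden Markov Models Classify Positive, Uniformly Ergodic Sources up to Time Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kehagias showed that recursive Bayesian classification among Hidden Markov Models favours the model closest in cross entropy to the source, even when no model is correct. We determine what this classifier can do when every model has two hidden states. Our sources are stationary, finite-valued, *positive* (conditional probabilities are bounded below) and *uniformly ergodic* (word frequencies converge uniformly under conditioning on an adjacent word). Every ergodic hidden Markov source is uniformly ergodic in this sense.

Within this class, the limiting log-likelihood of two-state models determines the source up to time reversal. Hence countably many such sources can be classified almost surely, by suitable two-state models and a suitable prior, if and only if no two are equal or are reversals of each other. The proof rests on an inverse spectral theorem for the same class: the density of states of the associated Schrödinger operator, known at infinitely many couplings, determines the law of the potential up to reflection. Without positivity, arbitrarily many sources can share all their two-state likelihood rates. For Markov sources, the best classification exponent can be doubly exponentially small in the order of the chain.

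## 1 Introduction

Suppose that a sequence of letters comes from one of several stationary sources, and we must decide which. Following Kehagias [5], we assign a Hidden Markov Model (HMM) to each source, update the posterior probabilities as letters arrive, and report the most probable model. The convergence theorems of [5] do not require the models to be correct, so one may ask how small the models can be. We obtain the following results.

1. For positive, uniformly ergodic sources (conditions A1–A4 below), the likelihood rates of two-state HMMs determine the source up to time reversal. So does the density of states of the Schrödinger operator with that source as potential, as a function of the coupling.
2. For such sources, time reversal is the only obstruction to classification by two-state models. This covers all positive ergodic hidden Markov sources, whatever their number of states.
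3. Positivity cannot be dropped.
4. Models with a fixed number of states and fixed positivity bounds can be forced to converge extremely slowly.

Misspecified HMMs have been studied further by Mevel and Finesso [10], Douc and Moulines [1] and Lehéricy [8]. These papers show that likelihood methods find the best approximation to the source. We ask the inverse question: how much of the source does the limiting likelihood retain? In [5] the use of HMMs is supported by their ability to approximate general processes, which requires a growing number of states. If the models are Markov chains of a fixed order, only finitely many word probabilities are retained.

The link between binary HMMs and the random field Ising chain is known [15]. So is the analyticity of the growth rate of positive matrix products (Ruelle [13]; see also Han and Marcus [3]). For an independent potential, the moments of the density of states give the single-site law by a simple recursion. For a dependent potential, the first $m$ moments have only polynomially many coefficients, while they involve exponentially many word probabilities. We know of no earlier theorem that recovers a general dependent source from two-state likelihoods or from the density of states.

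Our proof uses the bottom of the spectrum, which by Lifshitz's argument [9] is produced by long runs of the lowest letter. For independent disorder, Nieuwenhuizen and Luck [11] studied the periodic amplitude of this tail. Bracketing is a standard way to make such arguments rigorous [14]. We identify the amplitude for dependent sources, along subsequences, through the law of a sum of two continued fractions. We then separate the two summands. The example without positivity adapts Horowitz's trace-equivalent words [4]; see also [7].

Section 2 fixes notation and Section 3 formulates the problem. Section 4 states the main theorems, Section 5 gives the examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

A *source* is a stationary process $\{Y_t\}_{t\in\mathbb Z}$ with values in a finite alphabet $\Omega$. We identify it with its probability function $p(y_1\dots y_t)$. Its *reversal* is $\bar p(y_1\dots y_t)=p(y_t\dots y_1)$. A *hidden Markov source* is the output of a stationary finite-state HMM, with zero probabilities allowed.

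Let $\mathcal M_K$ be the set of $K$-state models $\theta=(P,Q)$ whose transition matrix $P$ and emission matrix $Q$ are strictly positive. It is an open convex subset of an affine space. With $D_y=\operatorname{diag}(Q_{1y},\dots,Q_{Ky})$ and the uniform initial state used in the algorithm of [5], the likelihood is

$$p^\theta(y_1\dots y_t)=K^{-1}\,\mathbf 1^TPD_{y_1}\cdots PD_{y_t}\mathbf 1. \tag{1}$$

For a family $A=(A_y)_{y\in\Omega}$ of nonnegative matrices with nonzero products, put

$$\Lambda_p(A)=\lim_{t\to\infty}\frac1t\,\mathbb E_p\log \mathbf 1^TA_{Y_1}\cdots A_{Y_t}\mathbf 1. \tag{2}$$

By subadditivity, the limit is also the infimum over $t$. The *likelihood rate* of $\theta$ is $\ell_p(\theta)=\Lambda_p((PD_y)_y)$. For ergodic $p$, the Furstenberg–Kesten theorem [2] gives

$$\frac1t\log p^\theta(Y_1\dots Y_t)\to\ell_p(\theta)\quad\text{almost surely.} \tag{3}$$

In the notation of [5], $\ell_p(\theta)=-H(p)-H(p^\theta;p)$.

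Fix an injective map $V:\Omega\to\mathbb R$. For real $\lambda$, define an operator on $\ell^2(\mathbb Z)$ by

$$(S_\lambda\psi)_i=2\psi_i-\psi_{i-1}-\psi_{i+1}+\lambda V(Y_i)\psi_i .$$

For ergodic $p$, the fraction of eigenvalues below $E$ of its restriction to $\{1,\dots,t\}$ converges almost surely. The limit $N_p(\lambda,E)$ is the *integrated density of states*. It is the continuous distribution function of a compactly supported measure, whose $m$-th moment is $\mathbb E_p(S_\lambda^m)_{00}$; see [12].

## 3 The Classification Problem

Let $p_1,p_2,\dots$ be finitely or countably many sources. Choose models $\theta_1,\theta_2,\dots$ and positive prior probabilities $\pi_1,\pi_2,\dots$. The algorithm of [5] computes recursively the posteriors

$$\frac{\pi_i\,p^{\theta_i}(Y_1\dots Y_t)}{\sum_j\pi_j\,p^{\theta_j}(Y_1\dots Y_t)}. \tag{4}$$

We say that the models and the prior *classify* the sources if, for every $i$, the $i$-th posterior tends to one almost surely under $p_i$.

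One-state models see only letter counts. Two-state models also have an evident limitation. Every two-state chain is reversible, and changing the initial law to the stationary one changes (1) by a bounded factor. So for each $\theta\in\mathcal M_2$ there is a constant $C$ such that, for all words,

$$C^{-1}\le \frac{p^\theta(y_t\dots y_1)}{p^\theta(y_1\dots y_t)}\le C. \tag{5}$$

In particular $\ell_{\bar p}=\ell_p$ on $\mathcal M_2$.

## 4 Classification by Two-State Models

We use four conditions on a source. The first three are those of [5], and the fourth is an additional hypothesis.

**A1** The source is stationary and ergodic.

**A2** The alphabet has $L$ letters, $2\le L<\infty$.

**A3** (Positivity) There is $\alpha>0$ with $p(y_t\mid y_1\dots y_{t-1})\ge\alpha$ for all words $y_1\dots y_t$.

**A4** (Uniform ergodicity) For every word $v$, every $\epsilon>0$ and both signs,

$$\lim_{n\to\infty}\ \sup_u\ \operatorname{Prob}\big(|F_n^\pm(v)-p(v)|>\epsilon\ \big|\ Y_1\dots Y_{|u|}=u\big)=0 .$$

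Here $u$ ranges over words of positive probability. The quantities $F_n^+(v)$ and $F_n^-(v)$ are the frequencies of $v$ in the $n$ letters just after and just before $u$.

**Remark:** By the ergodic theorem, A4 holds for every ergodic source with $p(uv)\le C\,p(u)p(v)$ for some $C$ and all words $u,v$. Hidden Markov sources satisfy this bound, with $1/C$ the smallest nonzero stationary probability of a state. So do Gibbs measures of Hölder potentials. Condition A4 also holds for sources that are $\phi$-mixing in both time directions.

**Theorem 1** *Let $p$ and $q$ satisfy A1–A4. The following are equivalent.*

*(a) $\ell_p=\ell_q$ on some nonempty open subset of $\mathcal M_2$.*

*(b) $N_p(\lambda,\cdot)=N_q(\lambda,\cdot)$ for infinitely many $\lambda$.*

*(c) $q=p$ or $q=\bar p$.*

**Remark:** For binary data, $\mathcal M_2$ has four parameters. An arbitrarily small piece of this family therefore distinguishes positive Markov chains of all orders, up to reversal.

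Different likelihood functions could still rank all models in the same order. The next theorem shows that this does not happen.

**Theorem 2** *Let $p_1,p_2,\dots$ be finitely or countably many sources on one alphabet, each satisfying A1–A4.*

*(i) Suppose $p_j\notin\{p_i,\bar p_i\}$ whenever $i\ne j$. Then every nonempty open set $U\subset\mathcal M_2$ contains models which, with a suitable prior, classify the sources. For finitely many sources, these models work with every positive prior.*

*(ii) Otherwise, no models in $\mathcal M_2$ and no prior classify the sources.*

**Remark:** Conditions B3 and B4 of [5] ask that $P_{xz}\ge\beta$ and $Q_{xy}\ge\gamma$. By the choice of $U$, they can be met with any $\beta<1/2$ and $\gamma<1/L$. The models of Theorem 2 are chosen to discriminate, and need not fit their sources well.

**Remark:** Case (ii) occurs for distinct sources. Repeat the word $001011$ with uniform phase, and flip each letter independently with probability $1/4$. This source satisfies A1–A4. It differs from its reversal, because $110100$ is not a rotation of $001011$ and the noise acts invertibly on word probabilities.

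## 5 Examples and a Lower Bound

The first example shows that A3 is needed in Theorem 1.

**Theorem 3** *For every $k$ there are $2^k$ distinct binary ergodic hidden Markov sources of positive entropy with the same function $\ell_p$ on $\mathcal M_2$. They satisfy A1, A2 and A4.*

The second shows the cost of using small models.

**Theorem 4** *Fix $K$ and $\beta,\gamma>0$. There is $c>0$ such that, for every large $n$, there are binary Markov chains $p,q$ of order $n$ with the following properties.*

- *All transition probabilities are $1/4$ or $3/4$, and $q\notin\{p,\bar p\}$.*
- *The relative entropy rate between $p$ and $q$ is at least $(\log3)/8$ in both directions.*
- *Every $\theta\in\mathcal M_K$ with $P_{xz}\ge\beta$ and $Q_{xy}\ge\gamma$ satisfies*

$$|\ell_p(\theta)-\ell_q(\theta)|\le\exp\big(-c\,2^{n/(K^2+1)}\big). \tag{6}$$

**Remark:** Suppose two such models $\theta,\zeta$ classify $p,q$. By (3), the wrong posteriors decay with exponents $\ell_p(\theta)-\ell_p(\zeta)$ and $\ell_q(\zeta)-\ell_q(\theta)$. Their sum is at most twice the bound in (6). With the true chains as models, both exponents would be at least $(\log 3)/8$.

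## 6 Conclusions

For positive, uniformly ergodic sources, the classifier of [5] needs only two hidden states, unless it must distinguish a source from its reversal. Positivity is needed for the underlying identification theorem, and convergence can be very slow. We do not know whether Theorems 1 and 2 remain true without A4.

## A Appendix: Proof of Theorems

Theorem 1 requires four lemmas. The first is a form of Ruelle's theorem [13], which we prove because Theorem 4 needs bounds independent of the source.

**Lemma 5** *(i) Let $A^0$ be a family of positive matrices. There are $\delta,M>0$ such that every $\Lambda_p$ extends holomorphically, with $|\Lambda_p|\le M$, to the polydisc $|A_y(x,z)/A^0_y(x,z)-1|<\delta$.*

*(ii) If $A^\epsilon$ decreases entrywise to a nonnegative family $A$ with nonzero products, then $\Lambda_p(A^\epsilon)\to\Lambda_p(A)$.*

**Proof:** (i) Let $\kappa$ be the ratio of the smallest to the largest entry of $A^0$. Choose $0<\eta<\pi/8$ with $(1-\kappa)\tan\eta<\eta$. Call a complex row vector *narrow* if some scalar multiple $a$ of it has nonzero entries with arguments in $[-\eta,\eta]$.

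For such an $a$, the slope $\operatorname{Im}/\operatorname{Re}$ of $(aA_y^0)_z$ is an average of the slopes of the $a_x$. The weight of $x$ is at least $\kappa\operatorname{Re}a_x/\sum_{x'}\operatorname{Re}a_{x'}$, whatever $z$ is. Hence the slopes, and therefore the arguments, of any two entries of $aA^0_y$ differ by at most $2(1-\kappa)\tan\eta<2\eta$.

Replacing $A^0$ by $A$ changes each entry by a relative amount at most $\delta/\cos\eta$. So, for small $\delta$, the vector $aA_y$ is narrow, and $(aA_y\mathbf 1)/(a\mathbf 1)$ lies in a fixed compact subset of the open right half plane.

Start from $\mathbf 1^T$ and add the principal logarithms of these ratios. This extends the terms of the sequence in (2) holomorphically, with a bound independent of $t$ and $p$. They converge at real points, so Vitali's theorem applies.

(ii) Interchange the infima over $t$ and $\epsilon$. •

**Lemma 6** *If $p,q$ are ergodic and $\ell_p=\ell_q$ on a nonempty open subset of $\mathcal M_2$, then $N_p(\lambda,\cdot)=N_q(\lambda,\cdot)$ for all $\lambda$.*

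**Proof:** By analyticity, $\ell_p=\ell_q$ on all of $\mathcal M_2$.

Let $T$ be a positive $2\times2$ matrix, let the $D_y$ be any diagonal matrices with positive diagonals, and put $D=\sum_yD_y$. Let $\rho$ and $h$ be the Perron root and right eigenvector of $TD$. The model

$$P_{xz}=\frac{(TD)_{xz}h_z}{\rho h_x},\qquad Q_{zy}=\frac{(D_y)_{zz}}{D_{zz}}$$

has likelihood rate $\Lambda_p((TD_y)_y)-\log\rho$. So $\Lambda_p=\Lambda_q$ on all families $(TD_y)_y$.

Next consider

$$B_y=\begin{pmatrix}v_y&1\\1&\epsilon\end{pmatrix}=W\begin{pmatrix}v_y-1/\epsilon&0\\0&1/\epsilon\end{pmatrix}W^T,\qquad W=\begin{pmatrix}1&1\\0&\epsilon\end{pmatrix}.$$

Taking $T=W^TW$ gives $\Lambda_p(B)=\Lambda_q(B)$ when all $v_y>1/\epsilon$. Lemma 5(i) extends this to all $v_y>0$, and Lemma 5(ii) extends it to $\epsilon=0$.

For $\epsilon=0$, the top left entry of $B_{Y_1}\cdots B_{Y_t}$ is comparable to the sum of all entries. It equals $\det(\operatorname{diag}(v_{Y_j})+\mathrm iJ)$, where $J$ is the adjacency matrix of the path. Put $v_y=z+\tau V(y)$, with $\tau$ real and $z$ large. Expanding the logarithm of the determinant gives

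$$\Lambda_p(B)=\log z+\sum_{m\ge1}\frac{(-1)^{m-1}}{m z^m}\,\mathbb E_p\big((\tau V(Y)+\mathrm iJ)^m\big)_{00}.$$

The coefficients therefore agree for $p$ and $q$. They are polynomials in $\tau$, so we may take $\tau=-\mathrm i\lambda$. The operator then becomes $-\mathrm i(S_\lambda-2)$. Thus the two densities of states have the same moments, and they coincide. •

We now prepare the analysis of the spectral edge. After shifting $V$ and rescaling $\lambda$, we may identify the letters with real numbers, the two smallest being $0$ and $1$. Call a nonzero letter a *barrier*. A *cell of width $d$* is an interval $[i,i+d]$ whose endpoints are consecutive barriers.

Let $w_d$ be the probability that $[0,d]$ is a cell. By A3, $w_r>0$ and

$$w_d\le(1-\alpha)^{d-r}\operatorname{Prob}(Y_0\ne0,\ Y_1=\dots=Y_{r-1}=0)\le\alpha^{-1}(1-\alpha)^{d-r}w_r\qquad(d\ge r). \tag{7}$$

Given that $[0,r]$ is a cell, let $\mu_r$ be the law of the two sequences read outward from it:

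$$y^-=(Y_0,Y_{-1},\dots),\qquad y^+=(Y_r,Y_{r+1},\dots).$$

Applying A4 to the one-letter word $1$ gives the following tightness property.

**(T)** For all $n$ and $\epsilon>0$ there is $m$ such that, given any word, the $m$ letters after it contain at least $n$ barriers with probability at least $1-\epsilon$. The same holds for the $m$ letters before it.

Thus every weak limit of the $\mu_r$ is carried by pairs of sequences with infinitely many barriers. The *code* of such a sequence is $e=(c_1,d_1,c_2,d_2,\dots)$, where the $c_j$ are its successive barriers and the $d_j$ are the distances between them. All entries of a code are at least $1$. For $0<b<1/8$, define

$$R_b(e)=\cfrac{b}{e_1+\cfrac{b}{e_2+\cfrac{b}{e_3+\cdots}}}\,,\qquad G_b=R_b(e^-)+R_b(e^+).$$

Each map $z\mapsto b/(e_j+z)$ is $b$-Lipschitz on $[0,\infty)$. So $G_b$ is well defined and continuous on these pairs. Its values lie in a compact subinterval of $(0,1/4)$ that depends only on $b$ and the alphabet.

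**Lemma 7** *Let $p$ satisfy A1–A4, and let $r\to\infty$ along a sequence on which $\mu_r\to\mu$ weakly. Let $\lambda=1/b>8$. If $0<x<1/2$ and $\mu(G_b=x)=0$, then*

$$\frac1{w_r}\Big[N_p\Big(\lambda,\,2-2\cos\frac{\pi}{r+x}\Big)-\sum_{d>r}w_d\Big]\longrightarrow\mu(G_b>x). \tag{8}$$

**Proof:** Put $k=\pi/(r+x)$ and $E=2-2\cos k$. The quadratic form of $S_\lambda-E$ is a sum over cells. The cell $[0,d]$ contributes

$$\sum_{i=0}^{d-1}\Big[(\psi_{i+1}-\psi_i)^2-\frac E2(\psi_i^2+\psi_{i+1}^2)\Big]+\frac\lambda2\big(Y_0\psi_0^2+Y_d\psi_d^2\big). \tag{9}$$

For a group of consecutive cells, the *free index* is the number of negative eigenvalues of the sum of their forms. The *pinned index* is the same number when $\psi$ must vanish at the two ends of the group.

Partition a long stretch of cells into groups. By the min–max principle, its index lies between the sum of the pinned indices and the sum of the free indices. Its index per site tends to $N_p(\lambda,E)$, since boundary conditions change the index by a bounded amount.

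*Single cells.* The pinned index of a cell of width $d$ is the number of $j\ge1$ with $j<d/(r+x)$. Both indices are therefore at most $d/r+2$.

If $\sin kd\ne0$, we can eliminate the interior variables. The stationary point is $\psi_i=(\psi_0\sin k(d-i)+\psi_d\sin ki)/\sin kd$, and the sum in (9) reduces to

$$\frac{\sin k}{\sin kd}\big[(\psi_0^2+\psi_d^2)\cos kd-2\psi_0\psi_d\big]. \tag{10}$$

By the inertia formula for Schur complements, the free index exceeds the pinned index by the index of the boundary form, namely (10) plus the barrier terms of (9).

Let $d<2r$ and $d\ne r$. Then $d$ is at distance at least $1/2$ from every multiple of $r+x$, so $|\sin kd|\ge\sin(k/2)\ge\frac12\sin k$. Hence (10) has absolute value at most $4(\psi_0^2+\psi_d^2)$. Since $\lambda>8$, the boundary form is positive definite. Both indices therefore equal $1$ if $d>r$, and $0$ if $d<r$.

*Cells of width $r$.* Fix $\delta>0$, then $n\ge1$ with $4b^{2n+1}<\delta$, and then $m$. Call a cell of width $r$ *regular* if $|G_b-x|>\delta$ and the $2n$ nearest cells on each side have widths at most $m$. Group each regular cell with its $n$ neighbours on each side. For $r>m$, these groups have no cell in common.

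In such a group, eliminate all variables except the endpoint values $\xi,\eta$ of the central cell. The form on the eliminated variables is positive definite for large $r$. For the central cell this holds because $kr<\pi$. For the sides it holds because they have bounded length and $E\to0$.

At $E=0$, the elimination on one side proceeds inward by the recursion

$$R_j=\Big(\lambda c_j+\frac1{d_j+R_{j+1}}\Big)^{-1}=\frac{b}{c_j+b/(d_j+R_{j+1})}.$$

It starts from $R_{n+1}=0$ in the pinned case and from $R_{n+1}=2b/c_{n+1}$ in the free case. The side, together with the whole of its innermost barrier, contributes $\xi^2/R_1$. In both cases $|R_1-R_b(e)|\le2b^{2n+1}$.

Since $kr=\pi-kx$, expression (10) for the central cell tends to $-(\xi+\eta)^2/x$. So the reduced form of the group tends to

$$\frac{\xi^2}{R_1^-}+\frac{\eta^2}{R_1^+}-\frac{(\xi+\eta)^2}{x}.$$

This form has at most one negative eigenvalue, and its determinant is $(x-R_1^--R_1^+)/(xR_1^-R_1^+)$. By regularity, the determinant is nonzero and has the sign of $x-G_b$. Only finitely many side configurations occur. Hence, for large $r$, both indices of every such group equal $1$ if $G_b>x$, and $0$ otherwise.

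*Summation.* Let every remaining cell form a group by itself. The ergodic theorem gives

$$\Big|N_p(\lambda,E)-\sum_{d>r}w_d-w_r\,\mu_r(G_b>x)\Big|\le3w_r\,\mu_r(\text{not regular})+\sum_{d\ge2r}\Big(\frac dr+2\Big)w_d .$$

The last sum is $o(w_r)$ by (7). By (T), taking $m$ large makes $\limsup_r\mu_r(\text{not regular})$ at most $\mu(|G_b-x|\le\delta)+\delta$. Let $\delta\to0$. Since $\mu_r(G_b>x)\to\mu(G_b>x)$, this proves (8). •

The next lemma separates the two continued fractions. A long cell on one side makes the later terms from that side too small to be confused with terms from the other.

**Lemma 8** *Fix a barrier value $c_*$ and integers $n\ge2$ and $m\ge c_*$. There is an integer $s>m$ with the following property. Let $f=(f^-,f^+)$ be a pair of codes with*

$$f_1^-=c_*,\qquad f_j^-\le m\ \ (j\le n),\qquad f_1^+=1,\qquad f_2^+=s.$$

*Say that $e=(e^-,e^+)$ matches $f$ if $e^\pm$ and $f^\pm$ agree in their first $n$ entries, or if $c_*=1$ and this holds after $e^-$ and $e^+$ are exchanged. Suppose $e_1^-\ge c_*$. Then the inequality*

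$$|G_b(e)-G_b(f)|\le b^{n+1/2} \tag{11}$$

*holds for all small $b$ if $e$ matches $f$, and fails for all small $b$ otherwise.*

**Proof:** Suppose two codes $g,g'$ agree in their first $j-1$ entries. Repeated use of the identity $\frac b{c+z}-\frac b{c+z'}=\frac{-b(z-z')}{(c+z)(c+z')}$ gives

$$\lim_{b\to0}\frac{R_b(g)-R_b(g')}{b^j}=\frac{(-1)^{j-1}}{(g_1\cdots g_{j-1})^2}\Big(\frac1{g_j}-\frac1{g_j'}\Big). \tag{12}$$

If $e$ matches $f$, the difference in (11) is therefore $O(b^{n+1})$. Conversely, suppose (11) holds along a sequence $b\to0$. We apply (12) for $j=1,\dots,n$ in turn.

For $j=1$ we get $1/e_1^-+1/e_1^+=1/c_*+1$. Since $e_1^-\ge c_*$ and $e_1^+\ge1$, both are equalities.

For $j=2$, put $a=c_*^{-2}$ and $d=f_2^-$. We get

$$\frac a{e_2^-}+\frac1{e_2^+}=\frac ad+\frac1s .$$

For large $s$, the only possible solutions in positive integers are $(d,s)$ and $(as,d/a)$. To see this, take solutions with $s\to\infty$, and pass to a subsequence on which $d$ is constant and each unknown is constant or tends to infinity. They cannot both be constant, nor both tend to infinity. The two remaining cases give the stated solutions.

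If $a<1$, we choose $s$ with $as\notin\mathbb Z$, which excludes the second solution. Of any two consecutive integers, at least one has this property. If $a=1$, exchanging $e^-$ and $e^+$ turns the second solution into the first. So we may assume agreement in the first two entries.

For $3\le j\le n$, agreement in the earlier entries and (12) give

$$C^-\Big(\frac1{e_j^-}-\frac1{f_j^-}\Big)+C^+\Big(\frac1{e_j^+}-\frac1{f_j^+}\Big)=0,\qquad C^-\ge m^{-2n},\quad0<C^+\le s^{-2}.$$

The second bracket has absolute value at most $1$. Code entries are letters or integers, and $f_j^-\le m$. So the first bracket is either zero or at least some $\delta_m>0$ in absolute value. If $s^2>m^{2n}/\delta_m$, the first bracket vanishes, and then so does the second. •

**Proof of Theorem 1** Lemma 6 shows that (a) implies (b), and (5) shows that (c) implies (a). Assume (b). The moments of the density of states are polynomials in $\lambda$, so $N_p=N_q$ for every $\lambda$.

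Choose a sequence $r\to\infty$ along which $\mu_r^p\to\mu^p$ and $\mu_r^q\to\mu^q$. Fix $b<1/8$, and write $n_r(x)$ for the common value of $N_p$ and $N_q$ appearing in (8). Take $x_0>0$ below the range of $G_b$. For all but countably many $x\in(0,1/2)$, Lemma 7 shows that

$$\frac{n_r(x)-n_r(1/4)}{n_r(x_0)-n_r(1/4)}$$

converges both to $\mu^p(G_b>x)$ and to $\mu^q(G_b>x)$. Hence

$$G_b\text{ has the same law under }\mu^p\text{ and }\mu^q,\quad\text{for every }0<b<1/8. \tag{13}$$

Let $c_*$ be the smallest value of $e_1^-$ that has positive mass under $\mu^p+\mu^q$. For an integer $s$ and a set $B$ of sequences with first letter $c_*$, define

$$\nu_s^p(B)=\mu^p\big(y^-\in B,\ e_1^+=1,\ e_2^+=s\big)+\mathbf 1_{\{c_*=1\}}\,\mu^p\big(y^+\in B,\ e_1^-=1,\ e_2^-=s\big).$$

Define $\nu_s^q$ likewise, and write $|\nu|$ for total mass. By A3, for either source,

$$\mu_r(e_1^-=c_*,\ e_1^+=1,\ e_2^+=s)\ge\alpha^{s+1}\mu_r(e_1^-=c_*).$$

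Passing to the limit, we get $|\nu_s^p|+|\nu_s^q|>0$ for every $s$.

Suppose that (c) fails. Then $\{p,\bar p\}$ and $\{q,\bar q\}$ are disjoint. Choose $h$ and $\epsilon$ so that the $h$-block laws of the first pair are more than $2\epsilon$ from those of the second pair, in the maximum norm. Call a word *$p$-typical* if its $h$-block frequencies are within $\epsilon$ of those of $p$ or of $\bar p$. Define *$q$-typical* in the same way. No word is both.

Let $B_p$ be the set of sequences such that

- the first letter is $c_*$;
- the next $t$ letters form a $p$-typical word;
- the first $n=2t+1$ code entries are at most $m$.

Define $B_q$ likewise. These sets are disjoint, and membership depends only on the first $n$ code entries.

Use A4 to choose $t$, and then (T) to choose $m$, so that

$$\nu_s^p(B_p)\ge\tfrac34|\nu_s^p|,\qquad\nu_s^q(B_q)\ge\tfrac34|\nu_s^q|\qquad\text{for every }s. \tag{14}$$

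This is possible for the following reason. Under $\mu_r$, each of the two terms in $|\nu_s|$ is the mass of a finite disjoint union of words. The conditions in $B_p$ or $B_q$ concern the letters immediately before, or immediately after, such a word. The bounds in A4 and (T) are uniform over words, hence over $r$ and $s$. All these events depend on finitely many letters, so the bounds pass to the limit.

Now take $s$ from Lemma 8. By (13), the event (11) has the same probability under $\mu^p$ and $\mu^q$. Letting $b\to0$, dominated convergence shows that the set of pairs matching $f$ has the same probability under both. Sum over all length-$n$ prefixes of $f^+$ that begin with $(1,s)$, and over the prefixes of $f^-$ that make up $B_p$. This gives $\nu_s^p(B_p)=\nu_s^q(B_p)$. Therefore, by (14),

$$\tfrac34|\nu_s^p|\le\nu_s^p(B_p)=\nu_s^q(B_p)\le\tfrac14|\nu_s^q|.$$

In the same way $\frac34|\nu_s^q|\le\frac14|\nu_s^p|$. Both masses must vanish, which is a contradiction. •

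Theorem 2 needs one more lemma.

**Lemma 9** *If $p,q$ satisfy A1–A4 and $q\notin\{p,\bar p\}$, then the gradients of $\ell_p$ and $\ell_q$ are linearly independent on a dense open subset of $\mathcal M_2$.*

**Proof:** By analyticity, it suffices to find one point of independence.

Suppose first that $p$ and $q$ have the same one-letter law, and that the gradients are dependent everywhere. On models whose two emission rows equal a common vector $Q$, both rates equal $\sum_yp(y)\log Q_y$. Choose such a model $\theta_0$ at which this function of $Q$ has nonzero gradient.

Near $\theta_0$ we can use $\ell_p$ as a coordinate, and dependence gives $\ell_q=g\circ\ell_p$ for some function $g$. Restricting to models with equal rows shows that $g$ is the identity near $\ell_p(\theta_0)$. So $\ell_p=\ell_q$ near $\theta_0$, contrary to Theorem 1.

Now suppose the one-letter laws differ. Let $P_\epsilon$ have off-diagonal entries $\epsilon$, and regard $\Lambda_p((P_\epsilon D_y)_y)$ as a function of the unconstrained variables $u_{xy}=\log Q_{xy}$. This function is convex. Apply Lemma 5(ii) to $P_\epsilon/(1-\epsilon)$. Together with the ergodic theorem, it shows that the function tends to $\max_x\sum_yp(y)u_{xy}$ as $\epsilon\to0$. By convexity, the gradients converge wherever the maximizing state is unique. The same holds for $q$.

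Choose the first emission row close to, but different from, the one-letter law of $p$. Choose the second likewise for $q$. Along the emission simplices, the limiting gradient for $p$ is nonzero and involves only the first row. The one for $q$ is nonzero and involves only the second. So the gradients are independent for small $\epsilon$. •

**Proof of Theorem 2** (i) Write $\ell_i=\ell_{p_i}$. By Lemma 9 and Baire's theorem, there is a dense set $U_0\subset U$ on which the gradients of the $\ell_i$ are pairwise independent. We choose $\theta_i\in U_0$ inductively so that

$$\ell_i(\theta_i)>\ell_i(\theta_j)\qquad(i\ne j). \tag{15}$$

Take any $\theta_1\in U_0$. Given $\theta_1,\dots,\theta_n$, let $\theta_m$ maximize $\ell_{n+1}$ among them. Consider the open set

$$\big\{\theta\in U:\ \ell_{n+1}(\theta)>\ell_{n+1}(\theta_m),\ \ \ell_i(\theta)<\ell_i(\theta_i)\text{ for all }i\le n\big\}.$$

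It is nonempty: move slightly from $\theta_m$ in a direction that increases $\ell_{n+1}$ and decreases $\ell_m$. The other inequalities already hold strictly at $\theta_m$. Any point of $U_0$ in this set serves as $\theta_{n+1}$.

Under $p_i$, (3) and (15) show that the ratio $X_{ij}(t)=p^{\theta_j}(Y_1\dots Y_t)/p^{\theta_i}(Y_1\dots Y_t)$ tends to zero almost surely for $j\ne i$. This settles the finite case for every prior.

In the infinite case, note that $\sup_tX_{ij}(t)$ is almost surely finite under $p_i$. Choose $C_j\ge1$ such that, for every $i<j$, it exceeds $C_j$ with $p_i$-probability at most $2^{-j}$. Take $\pi_j$ proportional to $2^{-j}/C_j$. By Borel–Cantelli, $\sum_j\pi_j\sup_tX_{ij}(t)<\infty$ almost surely under $p_i$. Dominated convergence gives $\sum_{j\ne i}\pi_jX_{ij}(t)\to0$, so (4) tends to one.

(ii) Classification requires $X_{ij}(t)$ to tend in probability to $0$ under $p_i$ and to $\infty$ under $p_j$. This is impossible if $p_j=p_i$. If $p_j=\bar p_i$, then $Y_t\dots Y_1$ has law $p_i$ under $p_j$. By (5), reversing the word changes $X_{ij}(t)$ by a bounded factor, so it is again impossible. •

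**Proof of Theorem 3** Call two binary sources *equivalent* if their functions $\Lambda$ agree on all pairs of positive $2\times2$ matrices.

Every source is equivalent to its reversal. Indeed, by the Cayley–Hamilton identity, the trace of a word in two $2\times2$ matrices is a polynomial in their traces, their determinants and the trace of their product (see [4]). Transposing both matrices preserves these five numbers, so a word and its reversal have the same trace. For products of fixed positive matrices, the trace is comparable to the sum of the entries, and the claim follows.

For a letter $a$, put $\sigma(a)=0001101\,a\,1$. For a source $p$, let $\sigma p$ be the source obtained by this substitution and a uniform shift modulo $9$. Writing $A_u$ for the product along a word $u$, we have

$$\Lambda_{\sigma p}(A_0,A_1)=\tfrac19\,\Lambda_p(A_{\sigma(0)},A_{\sigma(1)}).$$

So $\sigma$ preserves equivalence. Both $\sigma$ and reversal preserve the class of ergodic hidden Markov sources of positive entropy.

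In $\sigma p$, the word $000$ occurs exactly at the starts of blocks, so $\sigma p$ determines $p$. That word is always followed by $110$ in $\sigma p$, and never in $\overline{\sigma p}$. Thus a family of equivalent sources $p$ yields twice as many equivalent sources, namely all $\sigma p$ and $\overline{\sigma p}$. Start from the fair coin and repeat $k$ times. •

**Proof of Theorem 4** Use the letters $\pm1$. For a table $g:\{\pm1\}^{n-1}\to\{\pm1\}$, define

$$p_g(y_0\mid y_{-n}\dots y_{-1})=\tfrac14\big(2+y_0\,y_{-n}\,g(y_{-n+1}\dots y_{-1})\big).$$

Summing over $y_{-n}$ shows that the uniform law on $n$-blocks is stationary. If two tables differ in a fraction $\delta$ of their entries, the relative entropy rate between their chains is $(\delta/2)\log3$ in both directions. Greedy selection gives $\exp(c_12^n)$ tables with pairwise $\delta\ge1/4$, for an absolute constant $c_1>0$.

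We count the possible likelihood functions as in Kolmogorov and Tikhomirov [6]. The allowed models form a compact subset of $\mathcal M_K$, which has dimension $D=K^2$. By Lemma 5, this set is covered by finitely many polydiscs such that every $\ell_p$ is holomorphic and uniformly bounded on the polydiscs of twice the radius.

Rescale each polydisc to radius one. By Cauchy's estimates, discarding the Taylor terms of degree at least $m$ in some variable costs $O(2^{-m})$. Round the remaining $m^D$ coefficients to multiples of $2^{-m}m^{-D}$. This divides all sources into at most $\exp(Cm^{D+1})$ classes. Within a class, the rates differ by $O(2^{-m})$ on all allowed models.

Take $m=\lfloor c_22^{n/(D+1)}\rfloor$ with $c_2>0$ small. For large $n$, some class contains three of the selected chains. Call one of them $p$. At least one of the other two differs from $\bar p$, and we take it as $q$. Then (6) holds for a suitable $c>0$. •
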